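# Two Kellogg-type iterations locally attract all strict solutions of an absolute value equation with ‖A‖ < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absolute value equation (AVE) $Ax-|x|=b$ can have $2^n$ isolated solutions. Balani and Beik reached several of them with a Kellogg-type iteration, using a new pair of splittings for each one. This paper determines how many pairs are needed when $\|A\|_2<1$, possibly after a diagonal similarity. If the extrapolation parameter $\tau$ is large enough, two pairs, independent of $b$, suffice: every solution without zero components is locally attracting for one of them. This is optimal, since no pair attracts more than $2^{n-1}$ such solutions. The result covers every AVE satisfying the Mangasarian–Meyer condition for $2^n$ solutions. For $A=0$ and $b<0$, the threshold value of $\tau$ for attracting half of the solutions is shown to be $(4/\pi^2+o(1))n^2$.

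**Key words.** Absolute value equation, Multiple solutions, Splitting, Local convergence, Polar decomposition, Simultaneous stabilization.

**AMS subject classifications.** 65F10, 65H10, 15A18, 90C33.

## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1.1}$$

in which the modulus is taken entrywise. Mangasarian and Meyer [8, Proposition 6] proved that (1.1) has exactly $2^n$ solutions, one in each open orthant, whenever

$$b<0\quad\text{and}\quad \|A\|_\infty<\frac{\min_i|b_i|}{2\max_i|b_i|}. \tag{1.2}$$

Less restrictive sufficient conditions, due to Hladík, are reported in [6, Proposition 8]. Their hypotheses include $\rho(|A|)<1$.

Building on the Kellogg-type method of [12], Balani and Beik [1] associated with two splittings $A=M_1-N_1=M_2-N_2$ the iteration

$$\begin{cases}x^{(k+1)}=M_1^{-1}(N_2y^{(k)}+\gamma z^{(k)}+b),\\ y^{(k+1)}=M_2^{-1}N_1x^{(k+1)},\\ \gamma z^{(k+1)}=\tau|x^{(k+1)}+y^{(k+1)}|+(1-\tau)|x^{(k)}+y^{(k)}|.\end{cases} \tag{1.3}$$

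Here $\gamma>0$, $\tau\in\mathbb R$, and $x^{(k)}+y^{(k)}$ approximates a solution. In [1, Example 3.5], they computed four of the $2^{1000}$ solutions of an AVE satisfying (1.2). They used four pairs of splittings, each constructed from the sign pattern of its target. They also gave a local convergence condition [1, Remark 2.7], and left a full analysis of the nonunique case open.

That example raises a question. *Does each solution need its own splittings? If not, how many are needed for all $2^n$ solutions?*

Call a choice of $(M_1,M_2,\tau,\gamma)$ a *method*. A solution $\hat x$ is *strict* if it has no zero component, and its *parity* is then the product of the signs of its components. A method *attracts* $\hat x$ if (1.3) has a locally asymptotically stable fixed point $(x;y;z)$ with $x+y=\hat x$. Attraction is meant in this local sense throughout. We prove the following.

- For arbitrary $A$ and $b$, a method attracts at most $2^{n-1}$ strict solutions (Proposition 2.2).
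- If $\|A\|_2<1$ after a positive diagonal similarity, then for each parity there is a method that attracts all strict solutions of that parity (Theorem 2.6). Under (1.2), the answer to the question is therefore exactly two.
- For $A=0$ and $b<0$, the infimum of the values of $\tau$ for which a method attracts $2^{n-1}$ solutions is $(4/\pi^2+o(1))n^2$ (Theorem 2.10).

The closest earlier work concerns the detection of periodic orbits. Schmelcher and Diakonos [11] stabilize zeros of a map by multiplying it by one of the $2^nn!$ signed permutation matrices. Crofts and Davidchack [2] construct smaller families from polar decompositions of Jacobians, and support their completeness numerically. We also use a polar decomposition, but apply it to $A$ itself, so that one factor serves $2^{n-1}$ Jacobians at once.

The term governed by $\tau-1$ in (1.3) is a delayed feedback in the sense of Pyragas [10]. The stabilizing effect of such extrapolation on rotations is familiar from optimistic gradient methods [4]. Our upper bound is a determinant-sign argument of a known kind; compare Ushio's limitation of delayed feedback [13] and the bound $2^{n-1}$ for threshold-linear networks [3, Corollary 2.7]. The main contribution is that, for every strict contraction $A$, this sign is the only obstruction to simultaneous attraction by (1.3).

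Section 2 contains the results and their proofs. Section 3 works out three examples, and Section 4 lists the limitations and some open questions.

In a splitting $A=M-N$, the matrix $M$ is real and nonsingular. We write $\|\cdot\|$ for the 2-norm, $\rho(\cdot)$ for the spectral radius, and $x^*$ for the conjugate transpose. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$, and $\mathbb D_\sigma$ is the set of those with determinant $\sigma$. For a strict solution, $D(\hat x)=\operatorname{diag}(\operatorname{sign}\hat x)$. A polynomial is *stable* if all its zeros lie in the open unit disc.

## 2. Main results.

We first show that attraction depends on the splittings only through the matrix

$$P:=(I+M_2^{-1}N_1)M_1^{-1}=M_2^{-1}(I+N_2M_1^{-1}). \tag{2.4}$$

For a signature matrix $D$, put

$$q_D(\lambda):=\det\big(\lambda(\lambda-1)I+P(\lambda A-\psi(\lambda)D)\big),\qquad \psi(\lambda):=1+\tau(\lambda-1). \tag{2.5}$$

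**PROPOSITION 2.1.** *A method attracts a strict solution $\hat x$ if and only if $q_{D(\hat x)}$ is stable. Moreover, every $P\in\mathbb R^{n\times n}$ has the form (2.4). It suffices to choose $M_2$ so that $M_2$, $N_2$ and $M_2P-I$ are nonsingular, and to set*

$$M_1=(M_2P-I)^{-1}N_2. \tag{2.6}$$

*Proof.* Let $D=D(\hat x)$ and $W=I+M_2^{-1}N_1=PM_1$. Then $N_2M_2^{-1}N_1=M_1-AW$. Near a fixed point with $x+y=\hat x$, the iteration is affine with linear part $\mathcal M^{-1}\mathcal N$, where

$$\lambda\mathcal M-\mathcal N=\begin{bmatrix}\lambda M_1&-N_2&-\gamma I\\-\lambda N_1&\lambda M_2&0\\ \psi D&\psi D&-\lambda\gamma I\end{bmatrix}.$$

For $\lambda\ne0$, the Schur complement of the trailing $2n\times2n$ block is

$$(\lambda-1)M_1+(A-\lambda^{-1}\psi D)W.$$

Hence $\mathcal M^{-1}\mathcal N$ has characteristic polynomial $\lambda^nq_D(\lambda)$, and such a fixed point is asymptotically stable exactly when $q_D$ is stable.

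If $q_D$ is stable, then $q_D(1)=\det P\det(A-D)\neq0$, so $W$ is nonsingular. The required fixed point then exists: take $x=W^{-1}\hat x$, $y=M_2^{-1}N_1x$ and $z=|\hat x|/\gamma$.

The last assertion follows by substituting (2.6) into (2.4). The choice $M_2=\omega I$ is admissible for all but finitely many real $\omega$. ∎

**PROPOSITION 2.2.** *For any $A$ and $b$, a method attracts at most $2^{n-1}$ strict solutions. If equality holds, their signature matrices form $\mathbb D_1$ or $\mathbb D_{-1}$.*

*Proof.* A stable monic real polynomial is positive at $1$. Thus every attracted strict solution, with signature matrix $D$, satisfies

$$\det P\,\det(A-D)>0. \tag{2.7}$$

In particular, $D$ determines the solution.

Suppose that two attracted solutions $\hat x,\hat x'$ have signature matrices $D,D'$ differing only in position $i$. Then $A-D$ and $A-D'$ differ only in column $i$, and Cramer's rule gives
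$$\hat x_i\det(A-D)=\hat x_i'\det(A-D').$$
Since $\hat x_i\hat x_i'<0$, this contradicts (2.7).

Pairing the signature matrices that differ only in position $i$ gives the bound. If equality holds, then for every $i$ each pair contributes exactly one attracted solution. The signature matrices of these solutions therefore form a parity class. ∎

We now work towards attaining this bound. For large $\tau$, the zeros of $q_D$ separate into two groups.

**LEMMA 2.3.** *Let $D$ be a signature matrix, and let $V\in\mathbb R^{n\times n}$ be nonsingular. Suppose that*

(a) *$\rho(V^{-1}D)<1$;*

(b) *all zeros of $\det(s(V-D)+A-D)$ have negative real part.*

*Then, with $P=(\tau V)^{-1}$, the polynomial $q_D$ is stable for all sufficiently large $\tau$.*

*Proof.* We have

$$\det V\cdot q_D(\lambda)=\det\big((\lambda-1)(\lambda V-D)+\tau^{-1}(\lambda A-D)\big).$$

As $\tau\to\infty$, $n$ of the $2n$ zeros tend to the eigenvalues of $V^{-1}D$, which lie in the open unit disc.

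Next, $\tau^n\det V\cdot q_D(1+s/\tau)$ converges locally uniformly to the polynomial in (b). This polynomial has degree $n$, because $V-D$ is nonsingular by (a). Denote its zeros by $s_1,\dots,s_n$. By Hurwitz's theorem, the other $n$ zeros of $q_D$ are $1+(s_j+o(1))/\tau$. They lie in the open unit disc for large $\tau$, since $\operatorname{Re}s_j<0$. ∎

We shall take $V$ to be a slightly enlarged orthogonal matrix, which makes (a) automatic. For (b), the natural candidate is an orthogonal $U_0$ with $U_0^TA$ symmetric. The difficulty is that $U_0-D$ may be singular for many $D$; this happens, for instance, when $A$ is symmetric positive definite and $U_0=-I$. The next lemma supplies one perturbation that handles all these kernels.

**LEMMA 2.4.** *Let $H,G\in\mathbb R^{n\times n}$ be symmetric, with $G$ positive definite. Suppose that the eigenvalues $h_1,\dots,h_n$ of $H$ satisfy $h_j+h_k\le0$ for $j\ne k$. Let $\mathcal E$ be a finite family of even-dimensional subspaces of $\mathbb R^n$, and let $\varepsilon>0$.*

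*Then there is a real skew-symmetric $K$ with the following property. If $E\in\mathcal E$, $0\ne x\in E+iE$ and $\mu\in\mathbb C$ satisfy*

$$y^T(K-\mu G)x=0\qquad\text{for all }y\in E, \tag{2.8}$$

*then $\mu$ is nonzero and purely imaginary, and*

$$x^*(HK+KH)x=r\mu\,x^*Gx\qquad\text{for some real }r<\varepsilon. \tag{2.9}$$

*Proof.* After an orthogonal change of basis, $H=\operatorname{diag}(h_1,\dots,h_n)$. Let $J_m$ be the $m\times m$ skew-symmetric matrix with ones above the diagonal, and set

$$K=\Theta J_n\Theta,\qquad\Theta=\operatorname{diag}(\theta,\theta^2,\dots,\theta^n).$$

Since $\mathcal E$ is finite, it suffices to fix $E$ of even dimension $m>0$ and prove the assertion for all small $\theta>0$.

*Step 1: a basis of $E$.* Choose a basis $v_1,\dots,v_m$ whose first nonzero entries occur in positions $p_1<\dots<p_m$. Gram–Schmidt orthonormalization with respect to $G$, in the order $v_m,\dots,v_1$, preserves this property. We may thus assume that $Y=[v_1,\dots,v_m]$ satisfies $Y^TGY=I$.

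Let $C=\operatorname{diag}(\theta^{p_j}(v_j)_{p_j})$ and $\widehat H=\operatorname{diag}(h_{p_j})$. As $\theta\to0$, the $j$th column of $\Theta YC^{-1}$ tends to the $p_j$th unit vector. Since $H$ commutes with $\Theta$, it follows that

$$\widehat K:=Y^TKY=CSC,\qquad Y^T(HK+KH)Y=C(\widehat HS+S\widehat H+R)C,$$

where $S$ and $R$ are skew-symmetric, $S\to J_m$ and $R\to0$.

*Step 2: absorbing $R$.* The Schur complement of the leading block $J_2$ in $J_m$ is $J_{m-2}$. Hence $J_m=Z^TJ'Z$, where $Z$ is unit upper triangular and $J'=\operatorname{diag}(J_2,\dots,J_2)$. In particular, $\widehat K$ is nonsingular for small $\theta$.

The map $L\mapsto L^TJ'+J'L$ takes the upper triangular matrices onto the skew-symmetric ones. Indeed, if a skew-symmetric matrix has $2\times2$ blocks $T_{jk}$, with $T_{jj}=t_jJ_2$, a preimage is given by $L_{jj}=\frac12t_jI$ and $L_{jk}=J_2^{-1}T_{jk}$ for $j<k$. Replacing $L$ by $Z^{-1}LZ$ shows that $L\mapsto L^TJ_m+J_mL$ is also onto.

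Linear maps close to a surjective one have uniformly bounded right inverses. Therefore $R=L^TS+SL$ with $L$ upper triangular and $L\to0$. The ratios $C_{kk}/C_{jj}$ are bounded for $j\le k$, so $C^{-1}LC\to0$. Consequently,

$$Y^T(HK+KH)Y=F^T\widehat K+\widehat KF,\qquad F:=\widehat H+C^{-1}LC\to\widehat H. \tag{2.10}$$

*Step 3: the eigenvectors.* Write $x=Yc$ and normalize so that $\|c\|^2=x^*Gx=1$. Condition (2.8) reads $\widehat Kc=\mu c$. As $\widehat K$ is real, skew-symmetric and nonsingular, $\mu$ is nonzero and purely imaginary, and $c^*\widehat K=\mu c^*$. By (2.10), the equality in (2.9) holds with

$$r=c^*(F^T+F)c=\sum_j2|c_j|^2h_{p_j}+o(1),$$

uniformly in $c$.

Furthermore, $\mu c^Tc=c^T\widehat Kc=0$. Thus $\sqrt2\operatorname{Re}c$ and $\sqrt2\operatorname{Im}c$ are orthonormal, and Bessel's inequality gives $2|c_j|^2\le1$. The weights $2|c_j|^2$ add up to $2$. The displayed sum is therefore at most the sum of the two largest $h_{p_j}$, which is nonpositive. Hence $r<\varepsilon$ for small $\theta$. ∎

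**PROPOSITION 2.5.** *Let $\nu:=\|A\|<1$ and $\sigma\in\{1,-1\}$. There is an orthogonal matrix $U$ such that, for every $D\in\mathbb D_\sigma$, the matrix $U-D$ is nonsingular and all zeros of $\det(s(U-D)+A-D)$ have negative real part.*

*Proof.* Take a singular value decomposition $A=X_1\Sigma X_2^T$, with the singular values in nonincreasing order. Put

$$\Gamma=\operatorname{diag}(-1,\dots,-1,\pm1),\qquad U_0=X_1\Gamma X_2^T,\qquad H=X_2\Gamma\Sigma X_2^T.$$

As in the best-rotation problem [7], the last sign is used to prescribe the determinant. We choose $\det U_0=(-1)^n\sigma$. Then $A=U_0H$, the matrix $H$ satisfies the eigenvalue condition of Lemma 2.4, and $G:=I-H$ has its eigenvalues in $(0,2)$.

For $D\in\mathbb D_\sigma$, let $E_D=\ker(I-U_0^TD)$. Since $U_0^TD$ is orthogonal,
$$(-1)^{\dim E_D}=\det(-U_0^TD)=1.$$
Apply Lemma 2.4 to these subspaces with $\varepsilon=(1-\nu^2)/2$. We show that $U=U_0e^{\eta K}$ works for all small $\eta>0$.

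Set $\xi=1/(1+s)$. The condition $\operatorname{Re}s\ge0$ becomes $\operatorname{Re}\xi\ge|\xi|^2$. If $U$ fails, there are thus $D\in\mathbb D_\sigma$, $\xi\in\mathbb C$ and a unit vector $x\in\mathbb C^n$ with

$$\big(U-D+\xi(A-U)\big)x=0,\qquad \operatorname{Re}\xi\ge|\xi|^2. \tag{2.11}$$

The value $\xi=0$ covers the case in which $U-D$ is singular. Suppose that (2.11) holds along a sequence $\eta\to0^+$.

Let $B=I-U^TA=I-e^{-\eta K}H$ and $\beta=x^*Bx$. Equation (2.11) says that $x-\xi Bx=U^TDx$, which is a unit vector. Also $\|x-Bx\|\le\nu$. Hence

$$2\operatorname{Re}(\xi\beta)=|\xi|^2\|Bx\|^2,\qquad 2\operatorname{Re}\beta\ge\|Bx\|^2+1-\nu^2.$$

Together with $\operatorname{Re}\xi\ge|\xi|^2$, these relations yield

$$2\operatorname{Im}\xi\,\operatorname{Im}\beta=2\operatorname{Re}\xi\,\operatorname{Re}\beta-|\xi|^2\|Bx\|^2\ge(1-\nu^2)|\xi|^2. \tag{2.12}$$

On the other hand,

$$2i\operatorname{Im}\beta=x^*(He^{\eta K}-e^{-\eta K}H)x=\eta\,x^*(HK+KH)x+O(\eta^2). \tag{2.13}$$

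It follows that $\xi=O(\eta)$. Pass to a subsequence on which $D$ is constant, $x\to x_0$ and $\xi/\eta\to\mu$. By (2.11), $x_0\in E_D+iE_D$.

Every $y\in E_D$ satisfies $y^TU_0^TD=y^T$. Multiplying (2.11) by $y^TU_0^T$ therefore gives

$$y^T(e^{\eta K}-I)x=\xi\,y^T(e^{\eta K}-H)x.$$

Dividing by $\eta$ and passing to the limit, we obtain (2.8) for $x_0$ and $\mu$. Lemma 2.4 shows that $\mu=i\omega$ with real $\omega\ne0$. By (2.9) and (2.13),

$$2\operatorname{Im}\beta/\eta\to r\omega\,x_0^*Gx_0,\qquad r<\varepsilon.$$

Dividing (2.12) by $\eta^2$ now gives $r\,x_0^*Gx_0\ge1-\nu^2=2\varepsilon$. This is impossible, because $r<\varepsilon$ and $0<x_0^*Gx_0<2$. ∎

We can now prove the main theorem.

**THEOREM 2.6.** *Suppose that $\|\Lambda A\Lambda^{-1}\|<1$ for some positive diagonal matrix $\Lambda$. Fix any splitting $A=M_2-N_2$ with $N_2$ nonsingular, for example $M_2=I$.*

*For every sufficiently large $\tau$ and each $\sigma\in\{1,-1\}$, there is a splitting $A=M_1-N_1$ with the following property. For all $b\in\mathbb R^n$ and $\gamma>0$, the method (1.3) attracts a strict solution of (1.1) if and only if that solution has parity $\sigma$.*

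*Proof.* Put $A'=\Lambda A\Lambda^{-1}$, and let $U$ be given by Proposition 2.5 for $A'$. For each $D\in\mathbb D_\sigma$, the eigenvalues of
$$-(\kappa U-D)^{-1}(A'-D)$$
have negative real part when $\kappa=1$. By continuity, this remains true for one $\kappa>1$ and all $D\in\mathbb D_\sigma$. Since $\|(\kappa U)^{-1}D\|=1/\kappa$, the matrix $V=\kappa U$ satisfies both conditions of Lemma 2.3 for $A'$.

A simultaneous diagonal similarity of $A$ and $P$ does not change $q_D$. Hence, with

$$P=\frac1{\kappa\tau}\Lambda^{-1}U^T\Lambda, \tag{2.14}$$

all $q_D$ with $D\in\mathbb D_\sigma$ are stable for large $\tau$. As $P\to0$, the matrix $M_2P-I$ is nonsingular for large $\tau$, and (2.6) defines $M_1$. By Proposition 2.1, all strict solutions of parity $\sigma$ are attracted.

Finally, $\rho(DA)<1$ for every signature matrix $D$. Thus $\det(A-D)=\det(-D)\det(I-DA)$ has the sign of $\det(-D)$. Since $q_D(1)>0$ on $\mathbb D_\sigma$, we get $q_D(1)<0$ on $\mathbb D_{-\sigma}$. No strict solution of the other parity is attracted. ∎

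**COROLLARY 2.7.** *Suppose that (1.1) has a solution in every open orthant, and that $\|A\|<1$ or $\rho(|A|)<1$. Then the least number of methods that together attract these $2^n$ solutions is two. In particular, this holds under (1.2).*

*Proof.* By Proposition 2.2 and Theorem 2.6, we only need a suitable $\Lambda$ when $\rho(|A|)<1$. We recall the standard construction. Choose positive vectors $p,q$ with $|A|p<p$ and $|A|^Tq<q$. Set

$$\Lambda=\operatorname{diag}\big(\sqrt{q_i/p_i}\big),\qquad v_i=\sqrt{p_iq_i},\qquad T=\Lambda|A|\Lambda^{-1}.$$

Then $Tv<v$ and $T^Tv<v$, so $T^TTv<v$. Hence $\|\Lambda A\Lambda^{-1}\|\le\|T\|<1$. Under (1.2), we have $\rho(|A|)\le\|A\|_\infty<1/2$. ∎

**REMARK 2.8.** For almost every $A$ with $\|A\|<1$, one can take $U=U_0$ in Proposition 2.5. Indeed, $B$ is symmetric when $\eta=0$, so (2.12) forces $\xi=0$. It is then enough that $\det(U_0-D)\neq0$ on $\mathbb D_\sigma$. If $A$ is uniformly distributed in the unit ball, rotational invariance makes $U_0$ uniformly distributed on a component of the orthogonal group. On that component, $\det(U_0-D)$ is real analytic and is nonzero at $U_0=-D$. It therefore vanishes only on a null set.

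Theorem 2.6 requires a large $\tau$. We next show that this cannot be avoided in general, and find the threshold for $A=0$. In that case, $q_D$ is the product of the quadratics

$$p_\mu(\lambda)=\lambda^2-(1+\tau\mu)\lambda+(\tau-1)\mu$$

over the eigenvalues $\mu$ of $PD$. Since $p_\mu(1)=-\mu$, stability requires $\mu\ne0$.

**LEMMA 2.9.** *Let $0\ne\mu\in\mathbb C$. If $\tau\le1$ and $p_\mu$ is stable, then $\operatorname{Re}\mu<0$. If $a:=\tau-1>0$ and $z:=1/(a\mu)$, then $p_\mu$ is stable if and only if*

$$|z|>1\quad\text{and}\quad|z-1|^2<2a(|z|^2-1)(1-\operatorname{Re}z). \tag{2.15}$$

*When (2.15) holds, $w:=1/(1-z)$ satisfies*

$$0<\operatorname{Re}w<\tfrac12,\qquad|w|<\tfrac12\sqrt a. \tag{2.16}$$

*Proof.* If the zeros $\lambda_1,\lambda_2$ lie in the open unit disc, then

$$1<\operatorname{Re}\Big(\frac1{1-\lambda_1}+\frac1{1-\lambda_2}\Big)=\tau-\operatorname{Re}\frac1\mu.$$

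This proves the first assertion.

By the Schur–Cohn test [9], $\lambda^2-\beta\lambda+\delta$ is stable if and only if $|\beta-\bar\beta\delta|<1-|\delta|^2$. Here $\delta=1/z$ and $\beta=1+\delta+\delta/a$. After multiplication by $|z|^2$, the test becomes

$$\big|\,|z|^2-1+(\bar z-1)/a\,\big|<|z|^2-1,$$

which is equivalent to (2.15). In terms of $w$, the second inequality of (2.15) reads $|w|^2<2a\operatorname{Re}w\,(1-2\operatorname{Re}w)$. This implies (2.16). ∎

The lower bound below averages a characteristic polynomial over signs, a device familiar from Godsil and Gutman [5].

**THEOREM 2.10.** *Let $n\ge2$, $A=0$ and $b<0$. Let $\tau_n$ be the infimum of the real numbers $\tau$ for which some pair of splittings gives a method attracting $2^{n-1}$ solutions. No $\tau\le1$ has this property, whereas every $\tau\ge1+4n^2/\pi^2$ has it, for either parity. Moreover,*

$$\lim_{n\to\infty}\frac{\tau_n}{n^2}=\frac4{\pi^2}.$$

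*Proof. Upper bound.* Let $\varphi=\pi/n$, $\kappa=1+\varphi^2/4$ and $a=\tau-1\ge4/\varphi^2$. Choose a signed permutation matrix $C$ of an $n$-cycle with $\det(-C)=\sigma$, and put $P=C/(a\kappa)$.

For $D\in\mathbb D_\sigma$, the characteristic polynomial of $CD$ is $\lambda^n+1$. The numbers $z$ in Lemma 2.9 therefore satisfy

$$u:=|z|^2-1=\kappa^2-1>\varphi^2/2,\qquad v:=2(1-\operatorname{Re}z)\ge2(1-\kappa\cos\varphi)\ge\varphi^2/2.$$

The last step uses $\cos\varphi\le1-\varphi^2/2+\varphi^4/24$ and $\varphi^2<8$. Since $|z-1|^2=u+v$ and $1/u+1/v<a$, condition (2.15) holds. Proposition 2.1 supplies the splittings.

*An averaging identity.* Suppose that a method attracts $2^{n-1}$ solutions. By Propositions 2.1 and 2.2, $q_D$ is stable for all $D$ in some $\mathbb D_\sigma$. For every nonempty proper subset $S\subset\{1,\dots,n\}$,

$$\sum_{D\in\mathbb D_\sigma}\prod_{j\in S}D_{jj}=0, \tag{2.17}$$

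as one sees by reversing one sign inside $S$ and one outside. In particular, $\sum_D\operatorname{tr}(PD)=0$. By Lemma 2.9, this excludes $\tau\le1$.

Thus $a=\tau-1>0$. For $D\in\mathbb D_\sigma$, write

$$f_D(z):=\det(I-zaPD)=\prod_{j=1}^n(1-z/z_j).$$

The $z_j$ satisfy (2.15). The nonreal ones occur in conjugate pairs, and the real ones are less than $-1$. Hence $f_D(1)>0$, and the leading coefficient $c=\sigma\det(-aP)$ is positive. Expansion in principal minors and (2.17) give
$$\sum_Df_D(z)=2^{n-1}(1+cz^n).$$

Write $w_j=1/(1-z_j)=\alpha_j+i\beta_j$ with $\alpha_j,\beta_j$ real. For real $t$, put

$$g_D(t):=\frac{f_D(1+it)}{f_D(1)}=\prod_j(1+itw_j),\qquad s_D:=\sum_j\alpha_j>0.$$

Taking imaginary parts, and then differentiating at $t=0$, we find

$$\sum_Df_D(1)\operatorname{Im}g_D(t)=2^{n-1}c\operatorname{Im}(1+it)^n,\qquad\sum_Df_D(1)s_D=2^{n-1}cn. \tag{2.18}$$

*Lower bound.* Assume that $\liminf\tau_n/n^2<4/\pi^2$. Then there is $\zeta_1>\pi$ such that, for infinitely many $n$, a method as above exists with $a\le4n^2/\zeta_1^2$. Fix $\zeta$ with $\pi<\zeta<\min\{\zeta_1,2\pi\}$, and set $t=\zeta/n$ and $r=\zeta/\zeta_1<1$. By (2.16), $0<\alpha_j<1/2$ and $t|\beta_j|<r$.

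Fix $D$, and let $Y=\sum_jt^2\beta_j^2$. An argument of $g_D(t)$ is

$$\Phi=\sum_j\arctan\frac{t\alpha_j}{1-t\beta_j}>0.$$

Because the $w_j$ are symmetric under conjugation,

$$\Phi\le\sum_j\frac{t\alpha_j}{1-t^2\beta_j^2}\le\min\left\{\frac{ts_D}{1-r^2},\ \frac\zeta2+\frac{tY}{2(1-r^2)}\right\}. \tag{2.19}$$

The same symmetry gives $\prod_j(1-t\beta_j)^2=\prod_j(1-t^2\beta_j^2)\le e^{-Y}$. Hence, for large $n$,

$$|g_D(t)|^2=\prod_j\big((1-t\beta_j)^2+t^2\alpha_j^2\big)\le e^{-Y}\exp\Big(\frac{nt^2}{4(1-r)^2}\Big)\le4e^{-Y}.$$

Suppose that $\operatorname{Im}g_D(t)<0$. Then $\Phi>\pi$, and (2.19) gives $Y\ge c_0n$, where $c_0=(2\pi-\zeta)(1-r^2)/\zeta>0$. Using $\operatorname{Im}g_D(t)\ge-|g_D(t)|\Phi$ and the other bound in (2.19), we obtain

$$\operatorname{Im}g_D(t)\ge-\varepsilon_n\,ts_D,\qquad\varepsilon_n:=\frac{2e^{-c_0n/2}}{1-r^2}.$$

This inequality is trivial when $\operatorname{Im}g_D(t)\ge0$, so it holds for every $D\in\mathbb D_\sigma$. By (2.18),

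$$\operatorname{Im}(1+i\zeta/n)^n\ge-\varepsilon_n\zeta.$$

Letting $n\to\infty$ gives $\sin\zeta\ge0$, which contradicts $\pi<\zeta<2\pi$. ∎

**REMARK 2.11.** For $A=0$, attracting half of the solutions also limits the speed of convergence. The zeros of $p_\mu$ satisfy $(1/\lambda_1-1)(1/\lambda_2-1)=-1/a$. One of them therefore has modulus at least $(1+a^{-1/2})^{-1}$. By Theorem 2.10, the local convergence factor is at least $1-(\pi/2+o(1))/n$.

## 3. Examples.

The following examples are verified analytically; no numerical experiments are reported.

**EXAMPLE 3.1.** In [1, Example 3.5], $n=1000$, $a_{ij}=5\cdot10^{-5}(1+(i+j)/n)$ and $b=-(1,\dots,1)^T$. The methods used there have $\tau=0.9$ and

$$M_1=S(5I+D_A),\qquad M_2=S(2I+L_A).$$

Here $S$ is a signature matrix, $D_A$ is the diagonal part of $A$, and $L_A$ is its lower triangular part, including the diagonal. We check that each such method attracts exactly one solution.

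We have $\|A\|_\infty<0.13$ and $P=M_1^{-1}+M_2^{-1}-M_2^{-1}AM_1^{-1}$. Therefore

$$\|P-0.7S\|_\infty\le0.13\Big(\frac1{5\cdot4.87}+\frac1{2\cdot1.87}+\frac1{1.87\cdot4.87}\Big)<0.06,$$

and $\|PA\|_\infty<0.1$. On $|\lambda|=1$, the matrix in (2.5) thus differs from the diagonal matrix $\lambda(\lambda-1)I-0.7\psi SD$ by less than $0.16$ in the $\infty$-norm.

The diagonal entries are $\lambda^2-1.63\lambda-0.07$ where $S$ and $D$ agree, and $\lambda^2-0.37\lambda+0.07$ elsewhere. Both have modulus at least $0.56$ on the unit circle. The first has one zero inside the circle, and the second has two. By the argument principle, $q_D$ is stable if and only if $D=-S$.

This family therefore needs all $2^{1000}$ of its members to attract all solutions. By Corollary 2.7, two other methods of the form (1.3) suffice.

**EXAMPLE 3.2.** Let $n=2$, $A=0$, $b=-(1,1)^T$ and $\tau=2$. Take $M_2=I$ and $M_1=(P_\sigma-I)^{-1}$, where

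$$P_\sigma=\frac12\begin{bmatrix}0&1\\-\sigma&0\end{bmatrix}.$$

For $D\in\mathbb D_\sigma$, the eigenvalues of $P_\sigma D$ are $\pm i/2$, so $q_D(\lambda)=(\lambda^2-\lambda+\frac12)^2$. The method with $\sigma=1$ attracts $\pm(1,1)^T$, and the method with $\sigma=-1$ attracts $\pm(1,-1)^T$. In both cases, the local convergence factor is $1/\sqrt2$.

**EXAMPLE 3.3.** Some nonzero matrices need no extrapolation. Let $n\ge2$ and $A=\alpha C$, where $0<\alpha<1$ and $C$ is the cyclic shift. Take $\tau=1$ and $P=A^{-1}\operatorname{diag}(\epsilon,1,\dots,1)$. Then

$$q_D(\lambda)=\lambda^n\big(\lambda^{n-1}(\lambda-1+\epsilon)+\epsilon d\big),\qquad d=\det(-DA^{-1})=\pm\alpha^{-n}.$$

The number $d$ depends only on $\det D$. As $\epsilon\to0$, one zero equals $1-\epsilon(1+d)+O(\epsilon^2)$, and the others tend to $0$. A small $\epsilon$ with the sign of $d$ therefore makes all strict solutions of the corresponding parity attracting. Thus the lower bound of Theorem 2.10 does not extend to every contraction $A$.

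## 4. Concluding remarks.

When $A$ is a strict contraction up to diagonal similarity, the splittings in (1.3) need to encode only the parity of a strict solution, rather than its $n$ signs. For equations in this class with a solution in every open orthant, two methods are necessary and sufficient. For $A=0$, the threshold of the extrapolation parameter is asymptotic to $4n^2/\pi^2$.

These results concern local attraction. They give no estimate of the basins, and the matrix $M_1$ in (2.6) is generally dense, so we claim no gain in computing time. Two questions remain open. The first is whether $\tau=O(n^2)$ suffices uniformly for $\|A\|\le\nu<1$. The second is whether two methods suffice for every AVE with exactly $2^n$ solutions, without a norm condition.
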